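# The Size of Robust Certificates for Halfspaces via the $\ell_0$-Norm Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust certificate for a prediction is a set of training examples that forces the prediction even if $b$ of them are corrupted. Blum, Hanneke, Pabbaraju and Saless showed that the worst-case certificate size for halfspaces in $\mathbb R^d$ lies between $\Omega(bd)$ and $(d+b)^{O(b)}$, and left this gap open. We prove that the size is within a factor $6$ of $\binom{d+b}{b+1}$ for all $d\ge3$ and $b\ge1$. In the plane our bounds differ by a logarithmic factor. For the upper bound, we rewrite the problem with the $\ell_0$-norm hinge loss and count local minimizers through their support vectors. The lower bound is an explicit construction. The same arguments determine the tolerant Carathéodory number up to absolute constants in every dimension from four on.

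## 1 Introduction

A prediction of a linear classifier can be explained by exhibiting training examples that force it. Let $S=((x_i,y_i):i\in\mathbb N_m)$ be a sample in $\mathbb R^d\times\{-1,1\}$, where $\mathbb N_m:=\{1,\dots,m\}$ and repetitions are allowed. The class of halfspaces is
$$
\mathcal H_d:=\{z\mapsto \operatorname{sgn}(\langle w,z\rangle+\beta):\ w\in\mathbb R^d,\ \beta\in\mathbb R\},\qquad \operatorname{sgn}(0):=1 .
$$
If every halfspace consistent with $S$ gives the label $y$ to a point $x$, then by Helly's theorem at most $d+1$ examples already force this label.

Such an explanation fails when some examples are corrupted. For a budget $b$, the sample $S$ is a *$b$-robust certificate* for $(x,y)$ if some $h\in\mathcal H_d$ makes at most $b$ errors on $S$, and every such $h$ satisfies $h(x)=y$. Let $c_d(b)$ be the least integer such that every $b$-robust certificate contains one, for the same pair, with at most $c_d(b)$ examples.

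Blum et al. [1] introduced these certificates. They characterized the optimal size by the $b$-robust hollow star number, which extends the hollow star number of Bousquet et al. [2]. For halfspaces they obtained the bounds $\Omega(bd)$ and $(d+b)^{O(b)}$. They left the gap open, and suggested closing it through a lower bound for the tolerant Carathéodory theorem of Montejano and Oliveros [3].

Their upper bound rests on a theorem of Tuza [4]. Suppose a hypergraph has nonempty edges of size at most $r\ge2$, and no $b$ vertices meet all its edges. Then some family of edges with the same property spans at most $2\binom{r+b}{b+1}$ vertices. With $r=d+1$ this gives
$$
c_d(b)\le 2\binom{d+b+1}{b+1},\tag{1.1}
$$
which has order $b^d$ for fixed $d$. Gyárfás, Lehel and Tuza [5] showed that this order is attained by abstract hypergraphs, so any improvement must use geometry. For the related notion of positive $k$-spanning sets, Wotzlaw and Ziegler [6] observed that polytopes constructed by Mani refute a linear bound conjectured by Marcus. We know of no earlier lower bound that approaches (1.1) for general $b$.

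We prove that
$$
\frac16\binom{d+b}{b+1}\ \le\ c_d(b)\ \le\ 6\binom{d+b}{b+1}\qquad\text{for all } d\ge3,\ b\ge1.\tag{1.2}
$$
Thus the size has order $d^{\,b+1}$ for fixed $b$, and is exponential when $b=d$. For fixed $d\ge3$ it has order $b^{d-1}$, so neither of the earlier bounds has the right exponent. For $d=2$ we do not determine the order, and prove $c_2(b)=O(b\log 2b)$ against a linear lower bound.

The starting point is the work of Lin, Yao and Liu [7] on support vector machines with the $\ell_0$-norm hinge loss. They showed that the local minimizers of this discontinuous objective are exactly its Karush–Kuhn–Tucker (KKT) points, and that all support vectors lie on the margin. We apply this structure inside hyperplanes of the parameter space, where a local minimizer has at most $d-1$ support vectors.

Several other tools are borrowed. Counting local minima by random sampling goes back to Clarkson [8]; see also Gärtner and Welzl [9]. Skew systems of set pairs were applied to convex sets by Alon and Kalai [12]. The use of private elements follows [4], [5].

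Section 2 expresses certificates through the $\ell_0$-norm hinge loss. Section 3 describes and counts local minimizers. Section 4 proves (1.2) and three consequences. Section 5 compares the bounds numerically, and Section 6 concludes.

## 2 The reformulation

We first replace classification errors by margin violations. Let $(u_i)_{i\in I}$ be a finite family of affine functions on a Euclidean space. A point $w$ *violates* $i$ if $u_i(w)>0$, and *satisfies* $i$ otherwise. Write
$$
V(w):=\{i\in I:u_i(w)>0\},\qquad L(w):=|V(w)|=\|u(w)_+\|_0 .
$$
The function $L$ is the $\ell_0$-norm hinge loss of the family. For $t\ge1$, let
$$
E_t(u):=\bigcup\{V(w):L(w)=t\}.
$$

**Theorem 2.1.** *Suppose that every $h\in\mathcal H_d$ with $h(x)\ne y$ makes at least $t$ errors on $S$. Then there are affine functions $u_1,\dots,u_m$ on $\mathbb R^d$ with the following properties.*

*(i) $L(w)\ge t$ for all $w\in\mathbb R^d$.*

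*(ii) The error set of every $h\in\mathcal H_d$ with $h(x)\neq y$ equals $V(w)$ for some $w$.*

*Proof.* Put $g_w(z):=\langle w,z-x\rangle-y$. Each halfspace $\operatorname{sgn}g_w$ gives $x$ the label $-y$.

Conversely, let $h(x)\ne y$. Increasing the offset of $h$ slightly preserves its labels on $x,x_1,\dots,x_m$ and moves its boundary off these points. After positive scaling, its affine function is some $g_w$ with $g_w(x_i)\ne0$ for all $i$.

Choose one such $w$ for each of the finitely many error sets. Let $\gamma>0$ be smaller than all the resulting numbers $|g_w(x_i)|$, and define
$$
u_i(w):=1-y_i\,g_w(x_i)/\gamma .
$$
For every $w$, the set $V(w)$ contains the error set of $\operatorname{sgn}g_w$, which gives (i). For the chosen points the two sets coincide, which gives (ii). $\square$

**Remark 2.2.** Let $S$ be a $b$-robust certificate from which no example can be deleted, and put $t=b+1$. For each $i$, some $h$ with $h(x)\ne y$ makes at most $b$ errors outside example $i$. It therefore makes exactly $t$ errors on $S$, one of them at $i$. Hence $E_t(u)=\mathbb N_m$, and it suffices to bound $|E_t(u)|$ for families with $L\ge t$.

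## 3 Local minimizers

This section describes the local minimizers of a regularized $\ell_0$-norm hinge loss and extracts a large system of set pairs from their support vectors. Throughout, $(u_i)_{i\in I}$ is a finite family of affine functions on $\mathbb R^q$, $q\ge1$. We assume that it is *feasible*, meaning that some point satisfies every $i\in I$.

### 3.1 Support vectors

The family is in *general position* if, at every point, the functions that vanish there have linearly independent gradients. In this subsection we assume general position and fix a differentiable, strongly convex function $\Phi$ on $\mathbb R^q$.

**Definition 3.1.** A point $w$ is a *KKT point* if there are $\lambda_i\ge0$, with $\lambda_i=0$ whenever $u_i(w)\neq0$, such that
$$
\nabla\Phi(w)+\sum_{i\in I}\lambda_i\nabla u_i=0 .
$$
By general position the multipliers are unique. The elements of $B(w):=\{i:\lambda_i>0\}$ are the *support vectors* of $w$.

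Note that $|B(w)|\le q$ and $B(w)\cap V(w)=\emptyset$. For $J\subseteq I$, let $w_J$ be the unique minimizer of $\Phi$ among the points that satisfy every $i\in J$.

**Lemma 3.2.** *(i) For every $C>0$, the local minimizers of $\Phi+CL$, the KKT points, and the points $w_J$ form the same finite set $W$.*

*(ii) For $w\in W$, we have $w_J=w$ if and only if $B(w)\subseteq J\subseteq I\setminus V(w)$.*

Lemma 3.2 adapts [7, Theorems 3.13 and 3.14] to a general regularizer. Appendix A contains the proof.

### 3.2 Counting local minimizers

**Definition 3.3.** A sequence of pairs of sets $(B_\nu,X_\nu)$ is a *skew $(q,e)$-system* if $|B_\nu|=q$, $|X_\nu|=e$ and $B_\nu\cap X_\nu=\emptyset$ for all $\nu$, and $B_\nu\cap X_\mu\ne\emptyset$ whenever $\mu<\nu$.

**Theorem 3.4** (Frankl [10], Kalai [11]). *A skew $(q,e)$-system has at most $\binom{q+e}{q}$ pairs.*

The next theorem produces systems that attain this bound.

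**Theorem 3.5.** *Let $(u_i)_{i\in I}$ be a feasible family on $\mathbb R^q$. Let $F\subseteq\mathbb R^q$ be a compact convex set on which $L\ge s\ge1$. Then there is a skew $(q,s-1)$-system of $\binom{q+s-1}{q}$ pairs, made of elements of $I$ and auxiliary symbols, such that*
$$
B_\nu\cap V(z)\ne\emptyset\qquad\text{for all }\nu\text{ and all }z\in F.\tag{3.1}
$$

*Proof.* If $F$ is empty, take all $q$-subsets of $q+s-1$ auxiliary symbols, each paired with its complement. Assume now that $F\ne\emptyset$.

*General position.* By compactness, the $s$-th largest of the values $u_i(z)$ is at least some $\eta>0$ on $F$. Replace each $u_i$ by $u_i-\eta_i$, with $0<\eta_i<\eta$. This preserves feasibility and the inequality $L\ge s$ on $F$. It only shrinks the sets $V(z)$, so it suffices to prove (3.1) for the new family.

If the gradients indexed by $J$ are linearly dependent, then the equations $u_i=\eta_i$ $(i\in J)$ are solvable only for $(\eta_i)$ in a proper affine subspace. A generic choice therefore gives general position.

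*The regularizer.* Put $R:=\max_{z\in F}\|z\|$ and
$$
\Phi(w):=\operatorname{dist}(w,F)^2+\varepsilon\|w\|^2,\qquad\varepsilon>0 .
$$
This function is differentiable and strongly convex, and $\Phi\le\varepsilon R^2$ on $F$. Every point with $\Phi\le\varepsilon R^2$ lies within distance $\sqrt\varepsilon R$ of $F$. The set $\{L\ge s\}$ is open and contains $F$. So for small $\varepsilon$,
$$
L(w)\le s-1\quad\Longrightarrow\quad\Phi(w)>\max_{z\in F}\Phi(z).\tag{3.2}
$$

*The count.* Form a random set $J$ by omitting each element of $I$ independently with probability $\xi\in(0,1)$. By Lemma 3.2, summing the probabilities of the events $w_J=w$ gives
$$
\sum_{w\in W}(1-\xi)^{|B(w)|}\,\xi^{L(w)}=1 .
$$
Let $W_s:=\{w\in W:L(w)\le s-1\}$. For $w\in W_s$, put $e_w:=q-|B(w)|$ and $f_w:=s-1-L(w)$. Divide the identity by $(1-\xi)^{q+1}$ and compare the coefficients of $\xi^{s-1}$. This yields
$$
\sum_{w\in W_s}\binom{e_w+f_w}{e_w}=\binom{q+s-1}{q}.\tag{3.3}
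$$

*The pairs.* For each $w\in W_s$, take a set $Y_w$ of $e_w+f_w$ auxiliary symbols and form the pairs
$$
\big(B(w)\cup Y,\ \ V(w)\cup(Y_w\setminus Y)\big),\qquad Y\subseteq Y_w,\quad |Y|=e_w .
$$
Each pair consists of disjoint sets of sizes $q$ and $s-1$. By (3.3), their number is as claimed. Order $W_s$ by nondecreasing $\Phi$ and list the pairs accordingly.

For two pairs arising from the same $w$, the skew condition holds because $Y$ meets $Y_w\setminus Y'$ when $Y\ne Y'$.

By Lemma 3.2(ii), $w=w_{B(w)}$. Hence every point $w'\ne w$ with $\Phi(w')\le\Phi(w)$ violates an element of $B(w)$. Applied to earlier points of $W_s$, this proves the remaining cases of the skew condition. By (3.2) it also applies to every point of $F$, which proves (3.1). $\square$

## 4 Size of robust certificates

We now bound $|E_t(u)|$, give a matching construction, and collect the consequences.

### 4.1 The upper bound

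Let $d\ge2$, and let $(u_i)_{i\in I}$ be a family on $\mathbb R^d$ with $L\ge t\ge1$ everywhere. In a collection of sets, an element is *private* to a set if it belongs to that set and to no other.

**Theorem 4.1.** *Let $L(p_1)=\dots=L(p_M)=t$. Suppose that each of $V(p_1),\dots,V(p_M)$ has at least $s\ge1$ private elements. Then*
$$
M\ \le\ M_s:=2\,\frac{\binom{t+s+d-2}{d-1}}{\binom{s+d-2}{d-1}}=2\prod_{i=0}^{d-2}\Big(1+\frac{t}{s+i}\Big).
$$

*Proof.* The points are distinct. Choose a nonzero linear functional $\pi$ and number the points so that $\pi(p_1)<\dots<\pi(p_M)$. For each $j$, define
$$
H_j:=\{w:\pi(w)=\pi(p_j)\},\qquad F_j:=H_j\cap\operatorname{conv}\{p_k:k\ne j\},\qquad I_j:=I\setminus V(p_j).
$$

Every $p_k$ with $k\ne j$ satisfies the private elements of $V(p_j)$. By convexity, so does every $z\in F_j$. Such a $z$ violates at most $t-s$ elements of $V(p_j)$. Since $L(z)\ge t$, it violates at least $s$ elements of $I_j$.

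The family $(u_i)_{i\in I_j}$ is feasible on $H_j$, because $p_j$ satisfies it. We may therefore apply Theorem 3.5 on $H_j$, with $q=d-1$ and $F=F_j$. We obtain a skew $(d-1,s-1)$-system of $\binom{s+d-2}{d-1}$ pairs $(B_{j\nu},X_{j\nu})$. Each $B_{j\nu}$ is disjoint from $V(p_j)$ and meets $V(z)$ for every $z\in F_j$.

Call $(j,\nu)$ *left* if $B_{j\nu}$ meets $V(p_k)$ for all $k<j$, and *right* if it meets $V(p_k)$ for all $k>j$. Every $(j,\nu)$ is left or right. Otherwise there are $k<j<k'$ such that both $p_k$ and $p_{k'}$ satisfy all of $B_{j\nu}\cap I$. The segment between them crosses $H_j$ at a point of $F_j$ that also satisfies all of $B_{j\nu}\cap I$, a contradiction.

Now consider the pairs
$$
\big(B_{j\nu},\ \ X_{j\nu}\cup V(p_j)\big).
$$
List the left pairs by increasing $j$, and by increasing $\nu$ for equal $j$. They form a skew $(d-1,t+s-1)$-system. So do the right pairs, listed by decreasing $j$ and then by increasing $\nu$. Theorem 3.4 gives
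$$
M\binom{s+d-2}{d-1}\le2\binom{t+s+d-2}{d-1}.\qquad\square
$$

**Theorem 4.2.** *Let $L\ge t\ge1$ on $\mathbb R^d$. Then*
$$
|E_t(u)|\le
\begin{cases}
6\dbinom{d+t-1}{t},& d\ge3,\\[3mm]
2t(2+\ln t),& d=2.
\end{cases}
$$

*Proof.* Start with the collection of all distinct sets $V(w)$ of size $t$. Repeatedly delete a set with the fewest private elements in the current collection, and record its number of private elements. Each element of $E_t(u)$ is counted once, when the last set containing it is deleted. So the recorded numbers sum to $|E_t(u)|$, and each is at most $t$.

The first time a number at least $s$ is recorded, every set still present has at least $s$ private elements. By Theorem 4.1, at most $M_s$ sets are then present. Thus at most $M_s$ recorded numbers are at least $s$, and
$$
|E_t(u)|\le\sum_{s=1}^tM_s .
$$

Write $\sigma_t:=\sum_{s=1}^t1/s$. For $d=2$, the sum equals $2t(1+\sigma_t)\le2t(2+\ln t)$.

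For $d\ge3$, the factors of $M_s$ with $i\ge2$ are largest at $s=1$. Hence
$$
\sum_{s=1}^t\frac{M_s}{M_1}
\le\frac{2}{(t+1)(t+2)}\sum_{s=1}^t\Big(1+\frac ts\Big)\Big(1+\frac t{s+1}\Big)
\le\frac{2(t+2t\sigma_t+t^2)}{(t+1)(t+2)} .
$$
We have $\sigma_t\le(t+7)/4$, since this holds for $t\le3$ and the later increments are at most $1/4$. The right side is therefore at most $3$. Finally, $M_1=2\binom{d+t-1}{t}$. $\square$

### 4.2 The lower bound

Fix integers $b\ge1$, $n\ge2$ and $k\ge1$. Let $\mathcal A$ be the set of vectors $a$ of $n$ nonnegative integers with sum $b$, so that $|\mathcal A|=\binom{b+n-1}{b}$. Consider the $(n+k)$-dimensional space
$$
\Theta:=\Big\{(v,z,\tau)\in\mathbb R^n\times\mathbb R^k\times\mathbb R:\ \sum_{l=1}^kz_l=0\Big\}.
$$
On it define the nonzero linear forms
$$
\begin{aligned}
G_{j,i}&:=2^i\tau-v_j, && j\in\mathbb N_n,\ \ 0\le i\le b,\\
P_{a,l}&:=\sum_{j=1}^n2^{-a_j}v_j+z_l-n\tau, && a\in\mathcal A,\ \ l\in\mathbb N_k .
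\end{aligned}\tag{4.1}
$$

**Lemma 4.3.** *(i) At every point of $\Theta$, at least $b+1$ of the forms (4.1) are nonpositive.*

*(ii) For each $(a,l)$ there is a point $\theta_{a,l}$ at which $P_{a,l}$ and exactly $b$ of the forms $G_{j,i}$ are negative, and all other forms are positive.*

The verification is in Appendix B.

**Theorem 4.4.** *For $d\ge2$ and $b\ge1$,*
$$
c_d(b)\ \ge\ \max_{1\le k\le d-1}k\binom{d+b-k}{b}\ \ge\ \frac1{2e}\binom{d+b}{b+1}.
$$

*Proof.* Take $n=d+1-k$. Choose a basis of $\Theta$ whose last vector is annihilated by none of the forms. In the resulting coordinates $(w,\beta)\in\mathbb R^d\times\mathbb R$, each form is a positive multiple of $y_i(\langle w,x_i\rangle+\beta)$ for a labelled example $(x_i,y_i)$. Let $T$ be the sample of all these examples.

Every halfspace agrees on $T$ with one whose boundary avoids $T$. The errors of the latter correspond exactly to the nonpositive forms. By Lemma 4.3(i), every halfspace makes at least $b+1$ errors on $T$.

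Fix one form $P_{a^*,l^*}$, with example $(x^*,y^*)$. Let $S$ be $T$ without this example, and put $(x,y):=(x^*,-y^*)$. A halfspace with $h(x)\neq y$ is correct on the removed example, so it makes at least $b+1$ errors on $S$. The halfspace $\theta_{a^*,l^*}$ makes exactly $b$ errors on $S$. Thus $S$ is a $b$-robust certificate for $(x,y)$.

For $(a,l)\ne(a^*,l^*)$, the halfspace $\theta_{a,l}$ predicts $-y$ at $x$. It makes only $b$ errors apart from the example of $P_{a,l}$. So every certificate contained in $S$ includes that example.

Such a certificate also includes the example of some $G_{j,i}$, because all forms $P_{a,l}$ are positive at $v=(1,\dots,1)$, $z=0$, $\tau=0$. Its size is therefore at least $k|\mathcal A|$, which proves the first inequality.

For the second inequality, take $k=\lfloor(d+b)/(b+1)\rfloor$. Then $1\le k\le d-1$ and $k-1\le d/(b+1)$, so
$$
\frac{\binom{d+b-k}{b}}{\binom{d+b-1}{b}}=\prod_{i=1}^b\Big(1-\frac{k-1}{d-1+i}\Big)\ge\Big(1-\frac1{b+1}\Big)^b\ge\frac1e .
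$$
It remains to use $k\ge\frac{d+b}{2(b+1)}$ and $\frac{d+b}{b+1}\binom{d+b-1}{b}=\binom{d+b}{b+1}$. $\square$

### 4.3 The optimal size

**Theorem 4.5.** *For all $d\ge3$ and $b\ge1$,*
$$
\frac16\binom{d+b}{b+1}\le c_d(b)\le6\binom{d+b}{b+1}.
$$
*In the plane, $b+1\le c_2(b)\le2(b+1)\big(2+\ln(b+1)\big)$.*

*Proof.* The lower bounds follow from Theorem 4.4. Every certificate contains one from which no example can be deleted. Remark 2.2 and Theorem 4.2, with $t=b+1$, bound its size. $\square$

Say that a finite family of points *$b$-surrounds* the origin if the origin stays in its convex hull after any deletion of at most $b$ members. The tolerant Carathéodory number $\kappa_D(b)$ is the largest size of a minimal such family in $\mathbb R^D$.

**Theorem 4.6.** *Let $d\ge3$ and $b\ge1$. Each of the following quantities lies between $\frac16\binom{d+b}{b+1}$ and $12\binom{d+b}{b+1}$.*

*(i) The tolerant Carathéodory number $\kappa_{d+1}(b)$.*

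*(ii) The worst-case size of $b$-robust certificates for homogeneous halfspaces in $\mathbb R^{d+1}$.*

*(iii) The largest number of examples misclassified by at least one empirical risk minimizer over $\mathcal H_d$, among samples whose minimum number of errors is $b+1$.*

*Proof.* Put $t=b+1$. Each upper bound follows by applying Theorem 4.2 on at most two affine spaces of dimension $d$.

(i) By strict separation, a family $(a_i)$ $b$-surrounds the origin exactly when every $\theta$ has $\langle a_i,\theta\rangle\le0$ for at least $t$ indices. By Lemma 4.3, the coefficient vectors of (4.1) have this property, and every subfamily with the property contains all the $P_{a,l}$. The count in Theorem 4.4 gives the lower bound.

In a minimal family, each $i$ has a point $\theta_i$ with exactly $t$ nonpositive indices, including $i$. A small perturbation of $\theta_i$ cannot enlarge this index set, and so preserves it. We may thus scale the last coordinate of $\theta_i$ to $\pm1$.

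Choose $\gamma>0$ below all positive values $\langle a_j,\theta_i\rangle$, and put $u_j^\pm(w):=\gamma-\langle a_j,(w,\pm1)\rangle$. Both families have $L\ge t$, and every index belongs to $E_t(u^+)\cup E_t(u^-)$.

(ii) Appending a coordinate $1$ to the points in Theorem 4.4 gives the lower bound.

For the upper bound, take a nonempty minimal certificate for $(x,y)$; then $x\ne0$. After positive scaling, the parameters predicting $-y$ at $x$ form the space $\langle\theta,x\rangle=-y$, together with the space $\langle\theta,x\rangle=0$ if $y=-1$. On these spaces use $u_i=-\langle\theta,x_i\rangle$ for positive examples and $u_i=\gamma+\langle\theta,x_i\rangle$ for negative ones.

The set $V(\theta)$ always contains the error set of $\theta$. For small $\gamma>0$ the two sets agree at a chosen representative of each error set. The argument of Remark 2.2 now applies.

(iii) For the upper bound, apply Theorem 2.1 with $x=0$ and with both values of $y$. The sample $T$ from Theorem 4.4 gives the lower bound, since every $\theta_{a,l}$ is an empirical risk minimizer on it. $\square$

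## 5 Numerical comparison

Table 5.1 evaluates the bounds. The linear lower bound is $(d+1)(b+1)$, obtained from $b+1$ copies of each vertex of a simplex around $x$. Our lower bound uses $k=\lfloor(d+b)/(b+1)\rfloor$.

**Table 5.1.** Bounds on $c_d(b)$.

| $(d,b)$ | Linear lower bound | Lower bound, Theorem 4.4 | Upper bound, Theorem 4.5 | Upper bound (1.1) |
|---|---:|---:|---:|---:|
| $(100,2)$ | 303 | 77,452 | 1,030,200 | 353,702 |
| $(10,10)$ | 121 | 92,378 | 1,007,760 | 705,432 |
| $(5,100)$ | 606 | 4,598,126 | 28,681,380 | 202,681,752 |
| $(3,1000)$ | 4,004 | 501,501 | 3,015,018 | 336,342,008 |

The ratio of (1.1) to our upper bound is $(d+b+1)/(3d)$. So (1.1) has the better constant when $b+1<2d$, and there the new lower bound is what closes the gap. When $b$ is much larger than $d$, both new bounds are needed.

## 6 Conclusion

Robust certificates for halfspaces have worst-case size $\Theta\big(\binom{d+b}{b+1}\big)$, with absolute constants, for all $d\ge3$ and $b\ge1$. This closes the gap left in [1] in those dimensions, and it supplies the lower bound for the tolerant Carathéodory theorem proposed there. The upper bound comes from counting the local minimizers of the $\ell_0$-norm hinge loss in hyperplanes of the parameter space. Whether $c_2(b)$ is linear in $b$ remains open.

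## Appendix A: Proof of Lemma 3.2

The problem defining $w_J$ is convex and has affine constraints, so the KKT conditions are necessary and sufficient for it. Thus $w=w_J$ exactly when $w$ satisfies $J$ and has multipliers as in Definition 3.1 that are supported in $J$. The multipliers are unique, so this is equivalent to $w$ being a KKT point with $B(w)\subseteq J\subseteq I\setminus V(w)$. This proves (ii), and shows that the KKT points are precisely the points $w_J$.

Let $w$ be a KKT point and put $J=I\setminus V(w)$, so that $w=w_J$. Every $w'$ close enough to $w$ has $V(w')\supseteq V(w)$ and $\Phi(w')>\Phi(w)-C$. If $V(w')\ne V(w)$, the loss term increases by at least $C$. Otherwise $w'$ satisfies $J$, and $\Phi(w')\ge\Phi(w)$. Hence $w$ is a local minimizer of $\Phi+CL$.

Conversely, let $w$ be a local minimizer and again put $J=I\setminus V(w)$. On the polyhedron of points satisfying $J$ we have $L\le L(w)$. So $w$ locally minimizes $\Phi$ on this polyhedron, and convexity gives $w=w_J$. $\square$

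## Appendix B: Proof of Lemma 4.3

(i) For every $a\in\mathcal A$, the identity
$$
\sum_{j=1}^n2^{-a_j}G_{j,a_j}+\frac1k\sum_{l=1}^kP_{a,l}=0
$$
holds on $\Theta$. Call the forms appearing in it the *group* of $a$. At every point, each group contains a nonpositive form. It therefore suffices to show that any set $X$ of at most $b$ forms misses some group.

The form $P_{a,l}$ lies only in the group of $a$, so we may replace it in $X$ by $G_{1,a_1}$. We may thus assume that $X$ contains only forms $G_{j,i}$. Put $X_j:=\{i:G_{j,i}\in X\}$.

For $j\ge3$, let $a_j$ be the least nonnegative integer outside $X_j$. Then $a_j\le|X_j|$, and
$$
r:=b-\sum_{j\ge3}a_j\ \ge\ |X_1|+|X_2| .
$$
There are $r+1$ pairs of nonnegative integers $(a_1,a_2)$ with sum $r$. Each element of $X_1$ or $X_2$ excludes at most one of them. A remaining pair completes a vector $a\in\mathcal A$ whose group misses $X$.

(ii) Put $\eta:=1/(4k)$ and $\varepsilon:=\eta/(2n)$. Define $\theta_{a,l}$ by
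$$
\tau=1,\qquad v_j=(1-\varepsilon)2^{a_j},\qquad z_l=-(k-1)\eta,\qquad z_{l'}=\eta\quad(l'\ne l).
$$
Since $0<\varepsilon<1/2$, the form $G_{j,i}$ is negative for $i<a_j$ and positive otherwise. Exactly $\sum_ja_j=b$ of these forms are negative. Moreover,
$$
P_{a,l}=-n\varepsilon-(k-1)\eta<0,\qquad P_{a,l'}=\eta-n\varepsilon>0\quad(l'\ne l).
$$

Finally, let $a'\in\mathcal A$ with $a'\ne a$, and put $r_j:=a_j-a_j'$. Then $\sum_jr_j=0$ and $\sum_j|r_j|\ge2$. Every integer $\rho$ satisfies $2^\rho\ge1+\frac34\rho+\frac14|\rho|$, so $\sum_j2^{r_j}\ge n+\frac12$. For every $l'$ it follows that
$$
P_{a',l'}\ \ge\ (1-\varepsilon)\Big(n+\frac12\Big)-(k-1)\eta-n\ \ge\ \frac12-k\eta=\frac14>0.\qquad\square
$$

## References

[1] A. Blum, S. Hanneke, C. Pabbaraju, and D. Saless, "Proofs as explanations: Short certificates for reliable predictions," arXiv:2504.08377, 2025.

[2] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Conference on Learning Theory*, pp. 582–609, 2020.

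[3] L. Montejano and D. Oliveros, "Tolerance in Helly-type theorems," *Discrete & Computational Geometry*, vol. 45, 2011.

[4] Zs. Tuza, "Critical hypergraphs and intersecting set-pair systems," *Journal of Combinatorial Theory, Series B*, vol. 39, 1985; and "Minimum number of elements representing a set system of given rank," *Journal of Combinatorial Theory, Series A*, vol. 52, 1989.

[5] A. Gyárfás, J. Lehel, and Zs. Tuza, "Upper bound on the order of τ-critical hypergraphs," *Journal of Combinatorial Theory, Series B*, vol. 33, 1982.

[6] R. F. Wotzlaw and G. M. Ziegler, "A lost counterexample and a problem on illuminated polytopes," *American Mathematical Monthly*, vol. 118, 2011.

[7] R. Lin, Y. Yao, and Y. Liu, "Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss," arXiv:2306.13991, 2023.

[8] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem," *Discrete & Computational Geometry*, vol. 10, 1993.

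[9] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, 2001.

[10] P. Frankl, "An extremal problem for two families of sets," *European Journal of Combinatorics*, vol. 3, 1982.

[11] G. Kalai, "Intersection patterns of convex sets," *Israel Journal of Mathematics*, vol. 48, 1984.

[12] N. Alon and G. Kalai, "A simple proof of the upper bound theorem," *European Journal of Combinatorics*, vol. 6, 1985.
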